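\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\fa}{\mathfrak{a}}
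\newcommand{\HH}{\mathrm{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sh}{\operatorname{sh}}

\begin{document}

\begin{center}{\Large Markov triangles, traces and mutual information\\[1mm] on countable alphabets}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine all maps on pairs of countably valued random variables which depend only on the joint distribution up to relabeling, vanish when either variable is constant, and satisfy Fullwood's identity on Markov triangles. The information functions $-\log p(X)$ range over a \emph{tail class}, such as $L^r$ or weak $L^r$ with $0<r<\infty$. The maps may take values in any abelian group, and no continuity, measurability, positivity or convexity is assumed. The solutions are exactly the \emph{traces} (additive, distribution-invariant functionals) of the pointwise mutual information. For $L^r$ with $r>1$ they are the additive functions of Shannon's mutual information. This fails for $r=1$, and for weak $L^1$ there are non-negative solutions of Dixmier type. We deduce these results from a theorem in all degrees: for every tail class, the simplicial set built from Markov triangles is aspherical, and its fundamental group is the target of the universal trace.
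\end{abstract}

\tableofcontents

\section{Introduction}

Characterizations of entropy usually combine an algebraic identity, such as the chain rule, with an analytic hypothesis. The latter may be continuity \cite{Faddeev}\cite{BFL}, measurability \cite{Lee} or an inequality \cite{AFN}; see \cite{Csiszar} for a survey. On finite alphabets some such hypothesis is needed. If $d$ is a non-zero derivation of the field $\R$, then $\sum_x d(p(x))^2/p(x)$ obeys the chain rule and is even non-negative \cite{DM}, but it is not an additive function of the Shannon entropy.

Fullwood \cite{F} characterized the mutual information of finite random variables by six axioms. The distinctive one concerns \emph{Markov triangles}, which come from his work with Parzygnat \cite{FP}. In probabilistic terms, these are the Markov chains $(X,Y,Z)$ whose middle term is a function of the two outer terms. He left open what part they play in the theory of information measures in general. We answer this question for countable alphabets, where the triangles turn out to do the work of the analytic hypothesis as well.

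Fix a tail class $\LL$ (Definition~\ref{tail}), for instance $L^r$ or weak $L^r$ with $0<r<\infty$. Consider all countably valued random variables $X$ such that $-\log p(X)\in\LL$. For $\LL=L^1$ these are the variables of finite entropy, and for $\LL=L^2$ they are those of finite entropy and varentropy. Let $F$ send pairs of such variables to an abelian group, subject to the following axioms.

\begin{enumerate}
\item\label{A1} \underline{\bf Invariance}: $F(X,Y)$ depends only on the joint distribution of $(X,Y)$, up to relabeling of the two alphabets.
\item\label{A2} \underline{\bf Weak Functoriality}: If $(X,Y,Z)$ is a Markov triangle, then
\[
F(X,Z)=F(X,Y)+F(Y,Z)-F(Y,Y).
\]
\item\label{A3} \underline{\bf Vacuity}: $F(X,C)=F(C,X)=0$ whenever $C$ is constant.
\end{enumerate}

Our main result, Theorem~\ref{main}, states that these axioms hold if and only if
\[
F(X,Y)=\varphi\left(\log\frac{p(X,Y)}{p(X)p(Y)}\right)
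\]
for a unique \emph{trace} $\varphi$, that is, an additive map on $\LL$ which depends only on the distribution of its argument. Thus the triangles force the logarithm and leave open only the meaning of the expectation. How much freedom this leaves depends on the tails.

\begin{itemize}
\item For $L^r$ with $r>1$, every solution is an additive function of the mutual information $\II(X,Y)$. Corollary~\ref{threshold} determines exactly the tail classes for which this is so.
\item For $L^1$ there are other solutions, and for $L^r$ with $r<1$ the only solution is zero.
\item For weak $L^1$ there is a non-zero solution which is non-negative, satisfies the data processing inequality, and vanishes on all pairs of finite entropy (Example~\ref{dixmier}).
\end{itemize}

The characterization is the degree one part of a topological statement. Markov triangles are the $2$-simplices of a simplicial set $\MM$, whose definition involves only conditional independence and functional dependence. Theorem~\ref{homotopy} shows that $\MM$ is an Eilenberg--MacLane space $K(\Tr(\LL),1)$, where $\Tr(\LL)$ is the target of the universal trace. For $L^r$ with $r>1$, this says that conditional entropy is a weak homotopy equivalence from $\MM$ to the classifying space of the discrete group $\R$. For these classes it follows that mutual information has no measurable analogue in higher cohomological degree (Corollary~\ref{higher}).

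Apart from \cite{F} and \cite{FP}, the closest earlier result is due to Li \cite{Li}. He characterizes the entropy of countable distributions with $\sum p(x)^\rho<\infty$, $0<\rho<1$, without assuming continuity. His invariants take values in integrally closed ordered groups and are monotone and subadditive, whereas we use no order. The complex of trees in Section~\ref{convexity} is a homological, relabeling-invariant relative of the information cohomology of \cite{BB}\cite{Vigneaux}, and the grids used there are modeled on squares $K$-theory \cite{CKMZ}. Singular traces go back to Dixmier \cite{Dixmier}. The description of traces by truncated expectations, which we recover along the way, is in substance that of Figiel and Kalton \cite{FK}; see also \cite{DFWW} and the dyadic method of Pietsch \cite{Pietsch}. Section~\ref{scales} borrows two devices from the theory of liquid vector spaces of Clausen and Scholze \cite{CS}. One is the presentation of $\ell^\rho$ by integer power series, which builds on \cite{Harbater}, and the other is the comparison of doubling in a group with multiplication by powers of $2$ on its homology.

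\section{Information and Traces}

Logarithms are taken to base $2$, and relations between random variables are meant almost surely. For $k\geq1$ we put
\[
\lambda_k=2^{-2^k}\qquad\text{and}\qquad\rho_k=1-2^{-k}.
\]

\begin{definition}
A \define{discrete random variable} $X$ takes values in a finite or countable alphabet, each letter $x$ of which has probability $p(x)>0$. Its \define{information function} is the real random variable $\imath(X)=-\log p(X)$. The \define{conditional information} and the \define{pointwise mutual information} of a pair are
\[
\imath(Y|X)=\imath(X,Y)-\imath(X)\qquad\text{and}\qquad\imath(X;Y)=\imath(Y)-\imath(Y|X).
\]
The expectations of these three variables are $H(X)$, $H(Y|X)$ and $\II(X,Y)$.
\end{definition}

\begin{definition}\label{tail}
For an absolutely summable real sequence $a=(a_k)_{k\geq1}$, let
\[
(Ka)_k=\sum_{j\geq1}2^{-2^{k-j}}|a_j|.
\]
A \define{tail ideal} is a non-zero vector space $\fa$ of such sequences which contains $b$ whenever $|b|\leq Ka$ termwise for some $a\in\fa$. The associated \define{tail class} $\LL$ consists of the real random variables $f$, on any probability space, for which $\big(\PP(|f|>2^k)\big)_{k\geq1}\in\fa$.
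\end{definition}

\begin{example}
Let $0<r<\infty$. Since $\sum_{l\in\Z}2^{rl}2^{-2^l}<\infty$, each of the conditions $\sum_k2^{rk}|a_k|<\infty$ and $\sup_k2^{rk}|a_k|<\infty$ defines a tail ideal. The associated tail classes are $L^r$ and weak $L^r$. The weights $2^{rk}k^\alpha$ give the classes $L^r\log^\alpha L$ in the same way.
\end{example}

From now on $\fa$ is a fixed tail ideal and $\LL$ is its tail class.

\begin{proposition}\label{ideal}
Let $a\in\fa$. Then the following statements hold.
\begin{enumerate}[i.]
\item The ideal $\fa$ contains every sequence dominated by $|a|$, the shifted sequence $\sh a=(0,a_1,a_2,\dots)$, and the sequence of tail sums $\big(\sum_{j\geq k}|a_j|\big)_k$. It also contains $(\lambda_k)$ and all finitely supported sequences.
\item We have $a_k=O(k^{-d})$ for every $d$.
\item The class $\LL$ is closed under linear combinations and under domination in absolute value. It contains every $f$ with $\PP(|f|>t)=O(2^{-t})$.
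\end{enumerate}
\end{proposition}

\begin{proof}
The kernel $2^{-2^{k-j}}$ is always positive, is at least $1/4$ for $j\geq k-1$, and is at least $\lambda_k$ for $j=1$. This gives item i. Item ii holds because all iterated tail sums of $|a|$ are summable. Item iii follows from item i and the bound $\PP(|f+g|>2^k)\leq\PP(|f|>2^{k-1})+\PP(|g|>2^{k-1})$.
\end{proof}

\begin{definition}
A discrete random variable $X$ is \define{admissible} if $\imath(X)\in\LL$. A family $x=(x_i)$ of real numbers is \define{admissible} if the sequence
\[
s_k(x)=\sum_i\min(|x_i|,\lambda_k)
\]
belongs to $\fa$. To \define{merge} a family is to sum it over the fibers of a map on its index set.
\end{definition}

\begin{proposition}\label{admissible}
The following statements hold.
\begin{enumerate}[i.]
\item Admissible families are closed under linear combinations, domination and merging.
\item A discrete random variable is admissible if and only if its probability mass function is.
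\item Functions and finite tuples of admissible variables are admissible.
\end{enumerate}
\end{proposition}

\begin{proof}
Item i holds because $t\mapsto\min(t,\lambda_k)$ is non-decreasing and subadditive. At most $1/\lambda_k$ letters have probability at least $\lambda_k$, and $\lambda_{k+1}=\lambda_k^2$. Hence
\[
\PP(\imath(X)>2^{k+1})\leq s_{k+1}(p)\leq\PP(\imath(X)>2^k)+\lambda_k,
\]
which gives item ii. For item iii, passing to a function merges the mass function. For pairs, summing over the letters with $p(x,y)<2^{-t}p(x)p(y)$ gives $\PP\big(\imath(X,Y)>\imath(X)+\imath(Y)+t\big)\leq2^{-t}$.
\end{proof}

In particular $\imath(Y|X)$ and $\imath(X;Y)$ lie in $\LL$ when $X$ and $Y$ are admissible.

\begin{definition}
A \define{trace} with values in an abelian group $\Gamma$ is a map $\varphi:\LL\to\Gamma$ such that $\varphi(f)$ depends only on the distribution of $f$, and $\varphi(f+g)=\varphi(f)+\varphi(g)$ for all jointly distributed $f,g\in\LL$. Let $\Tr(\LL)$ be the group of members of $\LL$ defined on $[0,1]$, modulo the subgroup generated by differences of identically distributed members. We write $[f]$ for the class of any copy of $f$.
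\end{definition}

The group $\Tr(\LL)$ is a real vector space. Every joint distribution can be realized on $[0,1]$, so traces are the same thing as group homomorphisms out of $\Tr(\LL)$.

\begin{proposition}\label{traces}
The following statements hold.
\begin{enumerate}[i.]
\item For every $f\geq0$ in $\LL$ there is an integer-valued $N\geq0$ in $\LL$ with $[f]=[N]$.
\item Let $N\geq0$ be an integer-valued member of $\LL$, and let $Y$ be a uniformly random binary word of length $N$. Then $N$ and $Y$ are admissible, $\imath(Y|N)=N$ and $\imath(Y)=\imath(N)+N$. Hence the classes of conditional informations generate the group $\Tr(\LL)$.
\item Let $f^{(k)}=\max(-2^k,\min(f,2^k))$. Then
\[
\omega[f]=\big(2^{-k}\,\E f^{(k)}\big)_{k\geq1}\bmod\fa
\]
defines a homomorphism $\omega$ from $\Tr(\LL)$ to the group of all real sequences modulo $\fa$.
\end{enumerate}
\end{proposition}

\begin{proof}
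\begin{enumerate}[i.]
\item Let $U$ be uniform on $[0,1)$ and independent of $f$, and put $N=\lfloor f+U\rfloor$. Then $f+U-N$ has the same distribution as $U$.
\item We have $\PP(\imath(N)>N+1+t)\leq\sum_{n\geq0}2^{-n-1-t}=2^{-t}$, so $N$ is admissible. The two formulas are immediate, and the second shows that $Y$ is admissible.
\item We have $|(f+g)^{(k)}-f^{(k)}-g^{(k)}|\leq3\cdot2^k$, and the left side vanishes unless $|f|+|g|>2^k$. \qedhere
\end{enumerate}
\end{proof}

\section{Markov Triangles}

\begin{definition}
A \define{Markov $n$-simplex} is a Markov chain $(X_0,\dots,X_n)$ of admissible variables such that $X_j$ is a function of $(X_i,X_l)$ whenever $i\leq j\leq l$. A \define{Markov triangle} is a Markov $2$-simplex. Let $\MM_n$ be the set of joint distributions of Markov $n$-simplices, up to relabeling of each alphabet. A monotone map $\theta:[m]\to[n]$, where $[n]=\{0,\dots,n\}$, acts by
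\[
\theta^*(X_0,\dots,X_n)=(X_{\theta(0)},\dots,X_{\theta(m)}).
\]
The resulting simplicial set $\MM$ is the \define{Markov complex} of $\LL$.
\end{definition}

Every admissible pair is an edge of $\MM$, so $\MM$ is connected.

\begin{remark}
The definition in \cite{F} asks for a function $y=y(z,x)$ with $p(z|x)=p(z|y)p(y|x)$, and so involves only the three pair distributions. Our triangles have this property. Conversely, summing that equation over $z$ shows that $p(z|y)p(y|x)=0$ for all other $y$. The Markov chain with these transitions is then a triangle in our sense, with the same three pair distributions. Hence both definitions lead to the same axiom~\ref{A2}.
\end{remark}

\begin{proposition}\label{pointwise}
For every Markov triangle $(X,Y,Z)$ we have $\imath(Z|X)=\imath(Y|X)+\imath(Z|Y)$. Consequently
\[
h(X_0,\dots,X_n)=\big([\imath(X_1|X_0)],\dots,[\imath(X_n|X_{n-1})]\big)
\]
defines a simplicial map $h$ from $\MM$ to the nerve $B\Tr(\LL)$ of the group $\Tr(\LL)$.
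\end{proposition}

\begin{proof}
On the support of the triangle we have $p(z|x)=p(y,z|x)=p(y|x)p(z|y)$.
\end{proof}

The proof in \cite{F} turns on the triangle $(X,(X,Y),Y)$. We need the following extension of it.

\begin{proposition}\label{windows}
Let $(Z_0,\dots,Z_N)$ be a Markov simplex, and write $Z_{a,b}=(Z_a,Z_b)$ for $a\leq b$.
\begin{enumerate}[i.]
\item The variable $Z_{a,b}$ determines $(Z_a,\dots,Z_b)$. Given $Z_{a,b}$, the tuples $(Z_0,\dots,Z_b)$ and $(Z_a,\dots,Z_N)$ are conditionally independent.
\item If $a_0\leq\dots\leq a_n$, $b_0\leq\dots\leq b_n$ and $a_i\leq b_i$, then $(Z_{a_0,b_0},\dots,Z_{a_n,b_n})$ is a Markov simplex.
\end{enumerate}
\end{proposition}

\begin{proof}
Item i follows from the definition and the Markov property. In item ii, the terms up to the $i$-th are functions of $(Z_0,\dots,Z_{b_i})$, and the terms from the $i$-th on are functions of $(Z_{a_i},\dots,Z_N)$. So we have a Markov chain by item i. For $i\leq l$, the $i$-th and $l$-th terms determine $(Z_{a_i},\dots,Z_{b_l})$, and hence every term between them.
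\end{proof}

\section{Convexity}\label{convexity}

In \cite{F}, compatibility with convex sums is an axiom. In this section we show that $\MM$ is already a convex set up to homotopy, which turns its homotopy groups into the homology of a chain complex. We write $\HH_n$ for the homology of a simplicial abelian group under $\partial=\sum_i(-1)^id_i$.

We use two standard facts \cite[Chapters III and IV]{GJ}. An augmentation which admits an extra degeneracy is a weak equivalence. A map of bisimplicial sets which is a weak equivalence for each fixed value of one index induces a weak equivalence of diagonals.

\begin{definition}
An \define{$n$-forest} is a chain of surjections $\mathcal{A}_n\to\dots\to\mathcal{A}_0$ of at most countable sets, with positive summable weights $w$, such that the weight of each element of $\mathcal{A}_i$, $i<n$, is the total weight of its fiber. The elements of $\mathcal{A}_0$ are the \define{roots} and those of $\mathcal{A}_n$ are the \define{leaves}. An \define{$n$-tree} is an $n$-forest with a single root, of weight $1$. Let $\TT_n$ be a set of representatives for the isomorphism classes of $n$-trees, and let $e\in\TT_n$ be the tree with one leaf.
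\end{definition}

Up to isomorphism, a forest is a multiset of pairs $(g,\tau)$, where $g>0$ is the weight of a root and $\tau$ is the rescaled tree above it. Given a monotone map $\theta:[m]\to[n]$ and an element $a$ at level $\theta(0)$ of $\tau\in\TT_n$, let $\tau_a\in\TT_m$ be the rescaled tree formed by the descendants of $a$ at the levels $\theta(0),\dots,\theta(m)$.

\begin{definition}
The \define{leaf family} of a function $\mu:\TT_n\to\R$ is the family of numbers $\mu(\tau)w(b)$, where $\tau\in\TT_n$ and $b$ is a leaf of $\tau$. Let $V_n$ be the vector space of those $\mu=\sum_\tau\mu(\tau)[\tau]$ whose leaf family is admissible, and put
\[
\theta^*[\tau]=\sum_aw(a)[\tau_a].
\]
These operators merge leaf families, so they make $V$ a simplicial vector space. Let $\cP\subset V$ be the simplicial subset of probability mass functions.
\end{definition}

An \define{$n$-tower} is a sequence $A_0,\dots,A_n$ of admissible variables, each a function of the next. Its alphabets form a forest, and we write $\langle A_0,\dots,A_n\rangle\in\cP_n$ for the distribution of the tree above the random root $A_0$. Every element of $\cP_n$ has this form, as one sees by drawing a tree and then one of its leaves. Moreover $\theta^*\langle A_0,\dots,A_n\rangle=\langle A_{\theta(0)},\dots,A_{\theta(m)}\rangle$.

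For a Markov simplex we set
\[
\Phi(X_0,\dots,X_n)=\langle X_0,(X_0,X_1),\dots,(X_0,X_n)\rangle.
\]
By the Markov property, the distribution of $(X_i,\dots,X_n)$ given $(X_0,X_i)$ is its distribution given $X_i$. Hence $\Phi:\MM\to\cP$ is a simplicial map.

\begin{proposition}\label{linear}
The map $\Phi$ induces isomorphisms $\pi_n(\MM)\cong\HH_n(V)$ for all $n\geq1$.
\end{proposition}

The constant simplicial subspace $\R e$ is a direct summand of $V$, so $\pi_n(V/\R e)=\HH_n(V)$ for $n\geq1$. The proposition therefore follows from the next two lemmas.

\begin{lemma}
The map $\Phi:\MM\to\cP$ is a weak equivalence.
\end{lemma}

\begin{proof}
Call an array $(A_{ij})_{i\in[m],j\in[n]}$ of admissible variables a \emph{grid} if the following holds whenever $i\leq i'$ and $j\leq j'$. The variable $A_{i'j}$ is a function of $A_{ij'}$, and the variables $A_{ij}$ and $A_{i'j'}$ are conditionally independent given $A_{i'j}$ and together determine $A_{ij'}$. Joint distributions of grids, up to relabeling, form a bisimplicial set $D$.

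The diagonal $(A_{00},\dots,A_{nn})$ of a square grid is a Markov simplex. Indeed, its terms up to $A_{jj}$ are functions of $A_{0j}$, its terms from $A_{jj}$ on are functions of $A_{jn}$, and these two variables are conditionally independent given $A_{jj}$. For $i\leq j\leq l$, the pair $(A_{ii},A_{ll})$ determines $A_{il}$ and hence $A_{jj}$. We obtain a map $\delta:\diag D\to\MM$.

Next let $S_{m,n}=\MM_{m+1+n}$, and write its elements as $(X_0,\dots,X_m,Y_0,\dots,Y_n)$. By item i of Proposition~\ref{windows}, the array $A_{ij}=(X_i,Y_j)$ is a grid. This gives a map $\sigma:\diag S\to\diag D$. We show that $\delta\sigma$ and $\Phi\delta$ are weak equivalences. Then $\delta$ has both a left and a right homotopy inverse, and the lemma follows.

\underline{The map $\delta\sigma$}: For fixed $n$, the projection $S_{\bullet,n}\to\MM_n$ to the $Y$'s has an extra degeneracy, which appends $X_{m+1}=Y_0$. So the projection $\diag S\to\MM$ is a weak equivalence. Given an $n$-simplex of $\diag S$ and a monotone map $\epsilon:[n]\to[1]$, form the sequence whose $i$-th term is $(X_i,Y_i)$ if $\epsilon(i)=0$ and $Y_i$ if $\epsilon(i)=1$. It is a Markov simplex by item ii of Proposition~\ref{windows}. This defines a simplicial homotopy from $\delta\sigma$ to the projection.

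\underline{The map $\Phi\delta$}: In a grid, $A_{ij}$ is a relabeling of $(A_{i0},A_{mj})$, and $A_{00}$ is conditionally independent of $A_{mn}$ given $A_{m0}$. So the random tree $\Theta\in\TT_n$ above $A_{i0}$ in the tower $A_{i0},\dots,A_{in}$ does not depend on $i$. Taking its distribution defines a bisimplicial map $\Psi:D_{m,n}\to\cP_n$, where the target is constant in $m$. Since $(A_{00},A_{jj})$ is a relabeling of $A_{0j}$, we have $\diag\Psi=\Phi\delta$.

For each letter of $A_{m0}$, identify the tree above it with its representative in $\TT_n$. Then $A_{ij}$ becomes $(A_{i0},B_j)$, where $B_n$ is a leaf of $\Theta$ which, conditionally on $A_{00}$, is distributed according to the weights, and $B_j$ is its ancestor at level $j$. Conversely, this recipe produces a grid from any sequence $(A_{00},\dots,A_{m0},\Theta)$ of admissible variables in which each term determines the next and the distribution of $\Theta$ lies in $\cP_n$. Hence $D_{m,n}$ is the set of joint distributions of such sequences, up to relabeling of the $A_{i0}$, and this identification is simplicial in $m$. Appending $A_{m+1,0}=\Theta$ is an extra degeneracy for $\Psi:D_{\bullet,n}\to\cP_n$. Thus $\diag\Psi$ is a weak equivalence.
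\end{proof}

\begin{lemma}
The map $\cP\to V/\R e$ is a weak equivalence.
\end{lemma}

\begin{proof}
We begin with Eckmann's argument for spaces with a mean \cite{Eckmann}. The only vertex of $\cP$ is $e$. The midpoint map $\cP\times\cP\to\cP$ restricts to the identity on the diagonal, and to $c(\mu)=(\mu+e)/2$ on each factor. So every $x\in\pi_n(\cP)$ satisfies $x=c_*(x)^2=c_*(x^2)$. The first equality shows that $c_*$ is injective and the second that it is surjective.

The set $\cP$ embeds in $V/\R e$, where $c$ becomes multiplication by $1/2$. The inclusions $\cP\subset2\cP\subset4\cP\subset\cdots$ are therefore weak equivalences. Their union $N$ is the image of the non-negative cone of $V$. It is a connected simplicial monoid, and $V/\R e=N-N$. In each degree, $BN_n\to B(V_n/\R e)$ is a weak equivalence by Quillen's Theorem~A \cite{Quillen}, because the comma category is a directed poset. Hence $BN\to B(V/\R e)$ is a weak equivalence. A connected simplicial monoid is naturally equivalent to the loop space of its classifying space \cite[Proposition 1.5]{Segal}, so $N\to V/\R e$ is a weak equivalence too.
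\end{proof}

\section{Scales}\label{scales}

We now compute the homology of chains whose information is of order at most $2^k$, with bounds independent of $k$. For a set $S$, let $\ell^k(S)$ be the space of real functions on $S$ with
\[
\|x\|_k=\sum_{s\in S}|x(s)|^{\rho_k}<\infty.
\]
We call $\|\cdot\|_k$ a norm, although it is not homogeneous of degree one. It is subadditive and complete, and merging does not increase it. Since $\lambda_k^{\rho_k-1}=2$, every real $t$ satisfies
\begin{equation}\label{split}
|t|^{\rho_k}\leq2|t|+\min(|t|,\lambda_k)^{\rho_k}\leq2|t|+2\lambda_k.
\end{equation}

\begin{definition}
Given a sequence $E=(E^k)$ of abelian groups with norms $\|\cdot\|_k$, its \define{$\fa$-sum} $\fa E$ is the group of sequences $(z_k)$ with $z_k\in E^k$ and $(\|z_k\|_k)_k\in\fa$. Let $W_n^k$ be the space of real functions on $\TT_n$ whose leaf family has finite norm $\|\cdot\|_k$, with the same simplicial operators as $V$.
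\end{definition}

Homomorphisms which are bounded uniformly in $k$ pass to $\fa$-sums. So does exactness, provided preimages can be chosen with a bound uniform in $k$. By \eqref{split}, the $\fa$-sum of the spaces $\ell^k(\text{point})$ is $\fa$ itself.

For $\tau\in\TT_1$, let $H(\tau)$ be the Shannon entropy of its leaves. For $z\in W_1^k$, let $H(z)=\sum_\tau z(\tau)H(\tau)$. This sum, and the similar ones below, converge absolutely because $|t\log t|=O(t^{\rho_k})$ on bounded intervals.

\begin{proposition}\label{onescale}
We have $\HH_n(\fa W)=0$ for $n\geq2$, and $(z_k)\mapsto(2^{-k}H(z_k))_k$ is an isomorphism $\HH_1(\fa W)\to\fa$.
\end{proposition}

The proof requires three lemmas. For the first two, fix a sequence of sets $S=(S^k)$, and write $\fa\ell(S)$ for the $\fa$-sum of the spaces $\ell^k(S^k)$. Let $\cF_n^k$ be the group of \emph{integer}-valued functions $\nu$ on $S^k\times\R_{>0}\times\TT_n$ with
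\[
\|\nu\|_k=\sum_{s,g,\tau}|\nu(s,g,\tau)|\sum_{b\text{ a leaf of }\tau}\big(gw(b)\big)^{\rho_k}<\infty.
\]
Put $\theta^*[s,g,\tau]=\sum_a[s,gw(a),\tau_a]$, and in degree zero put $\varepsilon[s,g]=g[s]$. None of these maps increases norms.

\begin{lemma}\label{forests}
The augmented complex $\varepsilon:\fa\cF\to\fa\ell(S)$ is exact.
\end{lemma}

\begin{proof}
A non-negative element of $\cF_n^k$ is an $S^k$-indexed family of possibly empty $n$-forests, and its norm depends only on the weights of the leaves. Let $c$ place one new root beneath each non-empty forest of the family. For $x\geq0$ in $\ell^k(S^k)$, which we regard as degree $-1$, let $cx=\sum_{x(s)>0}[s,x(s)]$. The map $c$ is not additive. However, it preserves norms and satisfies $d_0c=1$ and $d_{i+1}c=cd_i$, where $d_0=\varepsilon$ in degree zero. In particular $\varepsilon$ is onto.

Homology may be computed with normalized chains, so let $z\in\fa\cF_n$ satisfy $d_iz=0$ for all $i$. Its positive and negative parts satisfy $d_iz^+=d_iz^-$. Then $y=cz^+-cz^-$ has $d_0y=z$ and $d_iy=0$ for $i>0$, so $z$ is a boundary.
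\end{proof}

Let $G_k=\R_{>0}/\lambda_k^{\Z}$, regarded as a discrete abelian group. Let $U_n^k$ be the space of \emph{real} functions $\mu$ on $S^k\times G_k\times\TT_n$ with $\|\mu\|_k=\sum|\mu(s,\gamma,\tau)w(b)|^{\rho_k}<\infty$, where $b$ again runs over the leaves of $\tau$. Put
\[
\theta^*[s,\gamma,\tau]=\sum_aw(a)[s,w(a)\gamma,\tau_a].
\]

\begin{lemma}\label{digits}
We have $\HH_n(\fa U)=0$ for $n\geq2$. The maps $[s,\gamma]\mapsto[s]$ and $[s,\gamma,\tau]\mapsto2^{-k}H(\tau)[s]$ induce isomorphisms from $\HH_0(\fa U)$ and $\HH_1(\fa U)$, respectively, to $\fa\ell(S)$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_k$ and $\rho=\rho_k$, and let $\bar g$ be the image of $g$ in $G_k$. The formulas
\[
u[s,g,\tau]=\lambda^{-1}[s,\lambda g,\tau]-[s,g,\tau]\qquad\text{and}\qquad\beta[s,g,\tau]=g\,[s,\bar g,\tau]
\]
commute with the simplicial operators, and $\beta u=0$. We claim that they give an exact sequence
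\begin{equation}\label{ses}
0\longrightarrow\fa\cF\overset{u}{\longrightarrow}\fa\cF\overset{\beta}{\longrightarrow}\fa U\longrightarrow0.
\end{equation}
It suffices to work with one $s$, one $\tau$ and one coset $\{g_j=g_0\lambda^j:j\in\Z\}$, and to obtain absolute constants. Up to a common factor, the norm of an integer sequence $\nu$ is then $\sum_j|\nu_j|g_j^\rho$, and that of a real number $x$ is $|x|^\rho$. We have $(u\nu)_j=\lambda^{-1}\nu_{j-1}-\nu_j$ and $\beta\nu=\sum_j\nu_jg_j$. Thus $\|u\nu\|\leq3\|\nu\|$, and $\|\beta\nu\|\leq\|\nu\|$ because the $\nu_j$ are integers. A sequence of finite norm vanishes for $j\ll0$, so $u$ is injective.

If $\beta\nu=0$, put
\[
\xi_j=-\sum_{i\leq j}\lambda^{i-j}\nu_i=\sum_{i>j}\lambda^{i-j}\nu_i.
\]
The first expression shows that $\xi_j\in\Z$ and $u\xi=\nu$. The second gives $|\xi_j|g_j^\rho\leq\sum_{i>j}2^{j-i}|\nu_i|g_i^\rho$, so $\|\xi\|\leq\|\nu\|$.

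Given $x>0$, index the coset so that $g_0\leq x<g_{-1}$, and expand $x=\sum_{j\geq0}\nu_jg_j$ with digits $0\leq\nu_j<\lambda^{-1}$. Then $\nu_jg_j^\rho\leq2(\nu_jg_j)^\rho$. Moreover $\nu_0g_0\leq x$, and $\nu_jg_j\leq\lambda^{j-1}x$ for $j\geq1$. As $\lambda^\rho\leq1/2$, we get $\|\nu\|\leq6x^\rho$. This proves the claim.

Since $\varepsilon u=0$, Lemma~\ref{forests} and the long exact sequence of \eqref{ses} give the assertions for $n\neq1$. They also show that the connecting map $\HH_1(\fa U)\to\fa\ell(S)$ is an isomorphism. It sends a cycle $\beta y$ to $\varepsilon x$, where $\partial y=ux$. To compute it, put $\eta[s,g]=-(g\log g)[s]$. Then $\eta u=2^k\varepsilon$ and $\eta\partial[s,g,\tau]=gH(\tau)[s]$. Hence $\varepsilon x=2^{-k}\eta\partial y$, which is the stated formula.
\end{proof}

\begin{lemma}\label{doubling}
Let $G$ be an abelian group, and give the spaces $\ell^k(G^m)$, $m\geq0$, the differential of the bar complex. For $m\geq1$, every $m$-cycle $z$ is the boundary of a chain of norm at most $C_m\|z\|_k$, where $C_m$ depends only on $m$.
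\end{lemma}

\begin{proof}
Let $\psi$ be the chain map induced by doubling in $G$, and let $\Pi_m=\prod_{j=1}^m(\psi-2^j)$. We first find homomorphisms $\alpha_m,\alpha'_m$ of the ordinary bar complex, natural in $G$, with
\begin{equation}\label{null}
\Pi_m=\partial\alpha_m+\alpha'_m\partial\qquad\text{on }\Z[G^m].
\end{equation}
Take $\alpha_1[x]=-[x|x]$ and $\alpha'_1=0$. For $m\geq2$, let $\iota$ be the $m$-simplex formed by the standard basis of $G=\Z^m$. By induction $y=\Pi_{m-1}\iota-\alpha_{m-1}\partial\iota$ is a cycle. Doubling acts by $2^m$ on the $m$-th homology group of $\Z^m$, so $(\psi-2^m)y=\partial y'$ for some $y'$. Define $\alpha_m$ by naturality and $\alpha_m\iota=y'$, and let $\alpha'_m=(\psi-2^m)\alpha_{m-1}$. Then \eqref{null} holds on $\iota$, and hence everywhere.

A natural homomorphism is a fixed finite integer combination of maps induced by functions between powers of $G$. So it extends to the spaces $\ell^k$ with a bound independent of $k$ and $G$, and \eqref{null} persists by continuity. On these spaces $\psi$ does not increase norms. As $\rho_k\geq1/2$, the series $\sum_{i\geq0}2^{-j(i+1)}\psi^i$ converges to an inverse of $2^j-\psi$, which is a chain map bounded by $3$. For a cycle $z$ we conclude that $z=\partial\,\Pi_m^{-1}\alpha_mz$.
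\end{proof}

\begin{proof}[Proof of Proposition~\ref{onescale}]
Let $U^k_{m,n}$ be the space of real functions on $G_k^{m+1}\times\TT_n$ whose leaf family has finite norm $\|\cdot\|_k$. The faces in the $m$-direction delete a coordinate of $G_k^{m+1}$. The operators in the $n$-direction are given by the same formula as for $U$, with $w(a)$ acting diagonally on $G_k^{m+1}$. The $\fa$-sums form a first quadrant double complex.

For fixed $n$, summation over $G_k$ is an augmentation $U^k_{\bullet,n}\to W_n^k$, and inserting the identity element is a norm-preserving linear extra degeneracy. Hence the total complex has the same homology as $\fa W$.

For fixed $m$, write $G_k^{m+1}\cong S_m^k\times G_k$, where $S^k_m=G_k^{m+1}/G_k$, and apply Lemma~\ref{digits}. The isomorphisms in that lemma do not depend on the chosen splitting, so they commute with the faces in the $m$-direction. The first page of the resulting spectral sequence therefore has two non-zero rows, $n=0$ and $n=1$. Each is the $\fa$-sum of the bar complexes $\ell^k(S^k_\bullet)\cong\ell^k(G_k^\bullet)$. By Lemma~\ref{doubling} these rows are exact for $m\geq1$, and their differentials into $m=0$ vanish. It follows that $\fa U_{0,\bullet}\to\fa W$ is an isomorphism on homology. Lemma~\ref{digits}, with each $S^k$ a point, completes the proof.
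\end{proof}

\section{Characterization Theorem}

We can now state and prove the two main theorems.

\begin{theorem}[Homotopy Type of the Markov Complex]\label{homotopy}
For every tail class $\LL$, the map $h:\MM\to B\Tr(\LL)$ is a weak homotopy equivalence. Moreover, the homomorphism $\omega$ of Proposition~\ref{traces} is injective.
\end{theorem}

\begin{theorem}[Characterization of Mutual Information]\label{main}
Let $\LL$ be a tail class, and let $F$ be a map from pairs of admissible random variables to an abelian group $\Gamma$. Then $F$ satisfies invariance, weak functoriality and vacuity if and only if there is a trace $\varphi:\LL\to\Gamma$ such that
\[
F(X,Y)=\varphi\big(\imath(X;Y)\big)
\]
for all admissible $X$ and $Y$. The trace $\varphi$ is unique.
\end{theorem}

Two further lemmas connect $V$ with the complex $\fa W$. Let $(z_j)\in\fa W_n$, put $a_j=\|z_j\|_j$, and choose $M\geq1$ with $a_j\leq M$ for all $j$. If $x$ is a value of $z_j$ or an entry of its leaf family, then $|x|^{\rho_j}\leq M$, and so
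\begin{equation}\label{entries}
|x|\leq M|x|^{\rho_j}\qquad\text{and}\qquad|x|^{\rho_{j+1}}\leq M|x|^{\rho_j}.
\end{equation}
In particular $\Sigma z=\sum_jz_j$ converges absolutely. Since $\min(|x|,\lambda_k)\leq2^{-2^{k-j}}|x|^{\rho_j}$, the leaf family of $\Sigma z$ satisfies $s_k\leq(Ka)_k$. Thus $\Sigma$ is a simplicial map $\fa W\to V$. Let $V'$ be its image.

A single tree can have leaves of all scales, so an element of $V$ need not lie in $V'$. The next lemma deals with this by revealing the scales in advance.

\begin{lemma}\label{reveal}
Every cycle of $V$ is homologous to a cycle of $V'$.
\end{lemma}

\begin{proof}
Let $Q_n$ be the nerve of the poset of pairs $(v,I)$ with $v\in[n]$ and $I\subseteq[n]$, ordered componentwise. Given an $n$-tower $A_0,\dots,A_n$ and $i\leq j$, let $\kappa_{ij}$ be the least $k\geq1$ with $\imath(A_j|A_i)\leq2^k$. Put
\[
\kappa_I=(\kappa_{ij})_{i\leq j,\ i,j\in I}\qquad\text{and}\qquad B_{(v,I)}=(A_v,\kappa_I).
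\]
For an $m$-simplex $c=(c_0,\dots,c_m)$ of $Q_n$, the variables $B_{c_0},\dots,B_{c_m}$ are functions of $A_n$ and form a tower. Set
\[
c\cdot\langle A_0,\dots,A_n\rangle=\langle B_{c_0},\dots,B_{c_m}\rangle.
\]
The variable $B_{c_0}$ determines $A_0$, and the $\kappa_{ij}$ are computed within the tree above $A_0$. So the right side is the average of the same expression over the individual trees. Hence $c\,\cdot$ is well defined and extends to a linear map $V_n\to V_m$. By construction
\begin{equation}\label{natural}
d_i(c\cdot z)=(d_ic)\cdot z\qquad\text{and}\qquad(d^ic')\cdot z=c'\cdot d_iz,
\end{equation}
where $c'$ is a simplex of $Q_{n-1}$ and $d^i:Q_{n-1}\to Q_n$ is induced by the injection which omits $i$.

Call $c=((v_0,I_0),\dots,(v_m,I_m))$ \emph{good} if $v_0,\dots,v_m\in I_0$. We claim that $c\cdot V_n\subseteq V'_m$ for good $c$. It suffices to consider a tower. The root $R=B_{c_0}$ determines $\kappa_{v_0v_m}$. Define the \emph{scale} of a letter of $R$ to be the least $k\geq\kappa_{v_0v_m}$ such that this letter has probability at least $\lambda_k$. Let $q_k$ be the probability that $R$ has scale $k$. Scale $k\geq2$ forces $\imath(A_n)>2^{k-1}$, so $(q_k)\in\fa$.

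Let $z_k$ be the part of $\langle B_{c_0},\dots,B_{c_m}\rangle$ contributed by the roots of scale $k$. The variable $B=(R,A_{v_m},\kappa_{[n]})$ determines $B_{c_m}$. Hence
\[
\|z_k\|_k\leq\sum_b\PP(B=b)^{\rho_k},
\]
where $b$ runs over the letters of $B$ whose root has scale $k$. There are at most $\lambda_k^{-1}$ such roots. Each is compatible with at most $\lambda_k^{-1}$ letters of $A_{v_m}$, since these have conditional probability at least $\lambda_k$ given $A_{v_0}$. The tuple $\kappa_{[n]}$ has at most $d=(n+1)^2$ entries, none larger than $\kappa_{0n}$.

We now apply H\"older's inequality $\sum_{i=1}^Nt_i^\rho\leq N^{1-\rho}(\sum_it_i)^\rho$. There are at most $\lambda_k^{-2-d}$ letters $b$ with $\kappa_{0n}\leq\lambda_k^{-1}$, so these contribute at most $2^{2+d}q_k^{\rho_k}$. The letters with $\kappa_{0n}=l>\lambda_k^{-1}$ contribute at most $4l^d\,\PP(\kappa_{0n}=l)^{1/2}$, which is $O(l^{-2})$ by item ii of Proposition~\ref{ideal}. Summing over $l$ and using \eqref{split}, we get $\|z_k\|_k=O(q_k+\lambda_k)$. This proves the claim.

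The good simplices form a simplicial subset $Q'_n\subseteq Q_n$, and $d^iQ'_{n-1}\subseteq Q'_n$. The nerve $Q_n$ is contractible because its poset has a largest element. The set $Q'_n$ is the diagonal of the bisimplicial set of pairs of chains $(v_0\leq\dots\leq v_m;\,I_0\subseteq\dots\subseteq I_{m'})$ with all $v_i\in I_0$. For a fixed chain of non-empty sets, the $v$'s range over a standard simplex. So $Q'_n$ is equivalent to the nerve of the poset of non-empty subsets of $[n]$, which is also contractible.

Let $\iota_n=((0,\emptyset),\dots,(n,\emptyset))$, so that $\iota_n\cdot z=z$. Starting from the vertex $r_0=(0,\{0\})$ and $t_{-1}=0$, choose integer chains $r_n$ in $Q'_n$ and $t_n$ in $Q_n$, of degrees $n$ and $n+1$, with
\[
\partial r_n=\sum_i(-1)^id^ir_{n-1}\qquad\text{and}\qquad\partial t_n=r_n-\iota_n-\sum_i(-1)^id^it_{n-1}.
\]
This is possible because, by induction, the right sides are reduced cycles. If $z\in V_n$ is a cycle, then \eqref{natural} gives $\partial(t_n\cdot z)=r_n\cdot z-z$, and $r_n\cdot z\in V'_n$ by the claim.
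\end{proof}

\begin{lemma}\label{telescope}
We have $\HH_n(V')=0$ for $n\geq2$. If $z\in\fa W_1$ and the sequence $\big(2^{-k}\sum_{j\leq k}H(z_j)\big)_k$ lies in $\fa$, then $\Sigma z$ is a boundary in $V'$.
\end{lemma}

\begin{proof}
By \eqref{entries}, the shift $\sh z=(0,z_1,z_2,\dots)$ maps $\fa W$ to itself. We claim that
\[
0\longrightarrow\fa W\xrightarrow{\,1-\sh\,}\fa W\overset{\Sigma}{\longrightarrow}V'\longrightarrow0
\]
is exact. Only the middle needs an argument. Suppose $\Sigma z=0$, and put $y_k=\sum_{j\leq k}z_j=-\sum_{j>k}z_j$, so that $(1-\sh)y=z$. Apply the first inequality of \eqref{split} to the leaf family of $y_k$. Estimate the linear term using the second expression for $y_k$ and \eqref{entries}. Estimate the other term using the first expression and the bound
\[
\min(|x|,\lambda_k)^{\rho_k}\leq\lambda_k^{\rho_k-\rho_j}|x|^{\rho_j}=2\cdot2^{-2^{k-j}}|x|^{\rho_j}\qquad(j\leq k).
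\]
This gives $\|y_k\|_k\leq2M\sum_{j>k}a_j+2(Ka)_k$. Hence $y\in\fa W$, which proves the claim.

By Proposition~\ref{onescale}, the map $1-\sh$ acts on $\HH_1(\fa W)\cong\fa$ as $1-\frac12\sh$, which is injective. The long exact sequence now gives the first assertion. For the second, note that $1-\frac12\sh$ sends the sequence in the statement to $(2^{-k}H(z_k))_k$. So the class of $z$ is in the image of $1-\sh$, and is killed by $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{homotopy}]
By Proposition~\ref{linear} and Lemmas~\ref{reveal} and \ref{telescope}, we have $\pi_n(\MM)=0$ for $n\geq2$ and $\pi_1(\MM)\cong\HH_1(V)$. It remains to identify the last group. Note that every $1$-chain of $V$ is a cycle.

Let $\mu\geq0$ in $V_1$ have total mass at most $1$. Let $f_\mu$ be the real random variable obtained by drawing a leaf $(\tau,b)$ with probability $\mu(\tau)w(b)$ and returning $-\log w(b)$, and by returning $0$ with the remaining probability. If $\langle A_0,A_1\rangle$ differs from $\mu$ by a multiple of $e$, then $f_\mu$ is distributed as $\imath(A_1|A_0)$, so $f_\mu\in\LL$. If $\mu+\mu'$ has mass at most $1$, then $[f_{\mu+\mu'}]=[f_\mu]+[f_{\mu'}]$, since the summands can be realized with disjoint supports. Hence $\mu\mapsto[f_\mu]$ extends to an additive map $\mathsf{H}:V_1\to\Tr(\LL)$, which vanishes on $\R e$.

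The group $V_2$ is generated by $\cP_2$ and $\R e$, and every $2$-tower satisfies $\imath(A_2|A_0)=\imath(A_1|A_0)+\imath(A_2|A_1)$. So $\mathsf{H}$ descends to $\HH_1(V)$. On edges we have $\mathsf{H}\Phi(X,Y)=[\imath(Y|X)]$. Therefore $h_*=\mathsf{H}\Phi_*$ on $\pi_1(\MM)$, and $\mathsf{H}$ is surjective by Proposition~\ref{traces}. Both assertions of the theorem will follow once we show that $\omega\mathsf{H}$ is injective on $\HH_1(V)$.

By Lemma~\ref{reveal}, it is enough to consider a cycle $\Sigma z$ with $z\in\fa W_1$. Write $L_b=-\log w(b)$. Then $\omega\mathsf{H}(\Sigma z)$ is represented by the sequence whose $k$-th term is
\[
\sum_{j\geq1}2^{-k}\sum_{\tau,b}z_j(\tau)w(b)\min(L_b,2^k).
\]
For $j>k$, the $j$-th summand has absolute value at most $Ma_j$, by \eqref{entries}. For $j\leq k$, the inequality $t\leq2^t$ gives
\[
(L_b-2^k)^+\leq2^j\,2^{-2^{k-j}}w(b)^{\rho_j-1}.
\]
By \eqref{entries} again, the $j$-th summand then differs from $2^{-k}H(z_j)$ by at most $M2^{-2^{k-j}}a_j$. Thus
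\[
\omega\mathsf{H}(\Sigma z)=\Big(2^{-k}\sum_{j\leq k}H(z_j)\Big)_k\bmod\fa.
\]
If this vanishes, then $\Sigma z$ is a boundary by Lemma~\ref{telescope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose $F$ satisfies the three axioms, and put $J(X,Y)=F(Y,Y)-F(X,Y)$. By invariance, $J$ is a function on $\MM_1$. By weak functoriality, $J(X,Z)=J(X,Y)+J(Y,Z)$ on Markov triangles, so $J$ is a $1$-cocycle. By Theorem~\ref{homotopy} there are a trace $\varphi$ and a function $\chi:\MM_0\to\Gamma$ such that
\[
J(X,Y)=\varphi(\imath(Y|X))+\chi(Y)-\chi(X).
\]
Vacuity gives $J(X,C)=0$, so $\chi$ is constant. It also gives $J(C,Y)=F(Y,Y)$. Therefore
\[
F(X,Y)=J(C,Y)-J(X,Y)=\varphi\big(\imath(Y)-\imath(Y|X)\big)=\varphi(\imath(X;Y)).
\]

Conversely, the map $(X,Y)\mapsto\varphi(\imath(X;Y))$ clearly satisfies invariance and vacuity, and it is weakly functorial by Proposition~\ref{pointwise}. It determines $\varphi$ on each $\imath(Y|X)=\imath(Y;Y)-\imath(X;Y)$, and hence on all of $\LL$ by Proposition~\ref{traces}.
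\end{proof}

We close with some consequences. The first is the corresponding statement for entropy.

\begin{corollary}
Let $\mathcal{S}$ assign an element of an abelian group to each admissible variable, depending only on its distribution up to relabeling. Suppose that $\mathcal{S}$ vanishes on constants, and that
\[
\mathcal{S}(X,Y,Z)+\mathcal{S}(Y)=\mathcal{S}(X,Y)+\mathcal{S}(Y,Z)
\]
for every admissible Markov chain $(X,Y,Z)$. Then $\mathcal{S}(X)=\varphi(\imath(X))$ for a trace $\varphi$.
\end{corollary}

\begin{proof}
On a Markov triangle we have $\mathcal{S}(X,Y,Z)=\mathcal{S}(X,Z)$. So Theorem~\ref{main} applies to $F(X,Y)=\mathcal{S}(X)+\mathcal{S}(Y)-\mathcal{S}(X,Y)$, and $\mathcal{S}(X)=F(X,X)$.
\end{proof}

By a \emph{solution} we mean a map on admissible pairs which satisfies axioms \ref{A1}--\ref{A3}.

\begin{corollary}\label{threshold}
For a tail class $\LL\subseteq L^1$, the following statements are equivalent.
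\begin{enumerate}[i.]
\item Every solution has the form $F(X,Y)=\zeta(\II(X,Y))$ for a homomorphism $\zeta:\R\to\Gamma$.
\item Conditional entropy defines a weak homotopy equivalence $\MM\to B\R$.
\item For every $a\in\fa$, the sequence $\big(\sum_{j\geq k}2^{j-k}|a_j|\big)_k$ lies in $\fa$.
\end{enumerate}
They hold for $L^r$ with $1<r<\infty$, and they fail for $L^1$. For $\LL=L^r$ with $0<r<1$, the complex $\MM$ is contractible and every solution is zero.
\end{corollary}

\begin{proof}
By the two theorems, each of items i and ii is equivalent to the injectivity of the surjection $\E:\Tr(\LL)\to\R$. If $\E f=0$, then
\[
|2^{-k}\E f^{(k)}|\leq2^{-k}\,\E(|f|-2^k)^+\leq\sum_{j\geq k}2^{j-k}\,\PP(|f|>2^j).
\]
So item iii gives $\omega[f]=0$, and hence $[f]=0$. Conversely, suppose $\E$ is injective, and let $a\in\fa$ be non-negative with sum at most $1$. Let $f$ equal $2^j$ with probability $a_j$, and $0$ otherwise. Then $\omega[\E f-f]=0$, which says that $\big(\sum_{j>k}(2^{j-k}-1)a_j\big)_k\in\fa$. Adding the tail sums of $a$ gives item iii.

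For $L^r$, item iii amounts to the finiteness of $\sum_j2^j|a_j|\sum_{k\leq j}2^{(r-1)k}$ whenever $\sum_j2^{rj}|a_j|<\infty$. This holds for $r>1$, and it fails for $r=1$ and $a_j=2^{-j}j^{-2}$. For $r<1$ we have $\sum_k2^{(r-1)k}\min(|t|,2^k)=O(|t|^r)$. Hence $\omega=0$ on $\Tr(L^r)$, so this group is trivial.
\end{proof}

\begin{corollary}\label{positive}
A real-valued solution $F$ is non-negative if and only if its trace $\varphi$ is non-negative on non-negative variables. In that case $F(X,Z)\leq F(X,Y)$ for every admissible Markov chain $(X,Y,Z)$.
\end{corollary}

\begin{proof}
Suppose $F\geq0$. Let $N\geq0$ be an integer-valued member of $\LL$, and let $Y$ be a uniformly random binary word of length $mN$. Then $0\leq F(Y,Y)=\varphi(\imath(N))+m\varphi(N)$ for every $m\geq1$, so $\varphi(N)\geq0$. By item i of Proposition~\ref{traces}, $\varphi(f)\geq0$ for all $f\geq0$ in $\LL$.

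Conversely, suppose $\varphi$ has this property. On constants it is then multiplication by some $c\geq0$. For a Markov chain, let
\[
g=\imath(X;Y)-\imath(X;Z)=\log\frac{p(X|Y,Z)}{p(X|Z)}.
\]
Then $\E2^{-g}\leq1$, so $\PP(g<-t)\leq2^{-t}$ and $\E g\in[0,\infty]$. For $g_m=\min(g,m)$, this tail bound gives $\omega[g_m]=\omega[\E g_m]$, and hence $[g_m]=[\E g_m]$. Thus $\varphi(g)\geq\varphi(g_m)=c\,\E g_m$. Letting $m\to\infty$ gives $\varphi(g)\geq0$, which is the stated inequality. Taking $Z$ constant gives $F\geq0$.
\end{proof}

\begin{example}\label{dixmier}
Let $\LL$ be weak $L^1$, so that $\fa$ consists of the sequences which are $O(2^{-k})$. For $f\in\LL$ we have $\E f^{(k)}=O(k)$, and by item iii of Proposition~\ref{traces} this quantity is additive in $f$ up to $O(1)$. The limit
\[
\varphi(f)=\lim_{\mathcal{U}}\frac{\E f^{(k)}}{k}
\]
along a free ultrafilter $\mathcal{U}$ is therefore a trace, and it is non-negative on non-negative variables. It vanishes on $L^1$, but not on a variable with $\PP(f>t)=1/t$ for $t\geq1$. The corresponding solution is non-zero by Theorem~\ref{main}. It is non-negative and satisfies the data processing inequality by Corollary~\ref{positive}, and it vanishes on every pair of finite entropy.
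\end{example}

\begin{corollary}\label{higher}
Let $\LL=L^r$ with $1<r<\infty$, and let $n\geq2$. Let $c$ be a real $n$-cocycle on $\MM$ whose restriction to each tuple of finite alphabets is a Borel function of the joint distribution. Then $c$ is the coboundary of some (not necessarily Borel) cochain.
\end{corollary}

\begin{proof}
The $n$-th homology group of the discrete group $\R$ is $\Lambda^n_{\Z}\R$, so its real cohomology classes are represented by alternating multi-additive forms. By Corollary~\ref{threshold}, $c$ is cohomologous to $\alpha\big(H(X_1|X_0),\dots,H(X_n|X_{n-1})\big)$ for such a form $\alpha$.

Let $Z_1,Z_1',\dots,Z_n,Z_n'$ be independent binary variables, with $Z_i'$ distributed as $Z_i$. For a permutation $\pi$, let $X_j^\pi$ be the tuple $(Z_1,\dots,Z_n)$ with the coordinates $\pi(1),\dots,\pi(j)$ replaced by their primed copies. Each $(X_0^\pi,\dots,X_n^\pi)$ is a Markov simplex, and the sum of these simplices with signs $\operatorname{sgn}\pi$ is a cycle. Indeed, the inner faces cancel under adjacent transpositions, and the first and last faces cancel under cyclic rotation. The value of $c$ on this cycle is $n!\,\alpha(H(Z_1),\dots,H(Z_n))$. So $\alpha$ is Borel on $(0,1)^n$, and hence $\R$-multilinear. Being alternating on a one-dimensional space, it is zero.
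\end{proof}

\addcontentsline{toc}{section}{\numberline{}Bibliography}
\begin{thebibliography}{99}

\bibitem{AFN} J.~Acz\'el, B.~Forte and C.~T.~Ng, \emph{Why the Shannon and Hartley entropies are `natural'}, Adv. Appl. Probab. \textbf{6} (1974), 131--146.

\bibitem{BFL} J.~C.~Baez, T.~Fritz and T.~Leinster, \emph{A characterization of entropy in terms of information loss}, Entropy \textbf{13} (2011), 1945--1957.

\bibitem{BB} P.~Baudot and D.~Bennequin, \emph{The homological nature of entropy}, Entropy \textbf{17} (2015), 3253--3318.

\bibitem{CKMZ} J.~Campbell, J.~Kuijper, M.~Merling and I.~Zakharevich, \emph{Algebraic $K$-theory for squares categories}, arXiv:2310.02852.

\bibitem{Csiszar} I.~Csisz\'ar, \emph{Axiomatic characterizations of information measures}, Entropy \textbf{10} (2008), 261--273.

\bibitem{DM} Z.~Dar\'oczy and Gy.~Maksa, \emph{Nonnegative information functions}, in Analytic Function Methods in Probability Theory, Colloq. Math. Soc. J\'anos Bolyai \textbf{21}, North-Holland, 1979, 67--78.

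\bibitem{Dixmier} J.~Dixmier, \emph{Existence de traces non normales}, C. R. Acad. Sci. Paris S\'er. A--B \textbf{262} (1966), A1107--A1108.

\bibitem{DFWW} K.~Dykema, T.~Figiel, G.~Weiss and M.~Wodzicki, \emph{Commutator structure of operator ideals}, Adv. Math. \textbf{185} (2004), 1--79.

\bibitem{Eckmann} B.~Eckmann, \emph{R\"aume mit Mittelbildungen}, Comment. Math. Helv. \textbf{28} (1954), 329--340.

\bibitem{Faddeev} D.~K.~Faddeev, \emph{On the concept of entropy of a finite probabilistic scheme}, Uspekhi Mat. Nauk \textbf{11} (1956), 227--231.

\bibitem{FK} T.~Figiel and N.~Kalton, \emph{Symmetric linear functionals on function spaces}, in Function Spaces, Interpolation Theory and Related Topics (Lund, 2000), de Gruyter, 2002, 311--332.

\bibitem{F} J.~Fullwood, \emph{An axiomatic characterization of mutual information}, arXiv:2108.12647.

\bibitem{FP} J.~Fullwood and A.~J.~Parzygnat, \emph{The information loss of a stochastic map}, Entropy \textbf{23} (2021), 1021; arXiv:2107.01975.

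\bibitem{GJ} P.~G.~Goerss and J.~F.~Jardine, \emph{Simplicial Homotopy Theory}, Birkh\"auser, 1999.

\bibitem{Harbater} D.~Harbater, \emph{Convergent arithmetic power series}, Amer. J. Math. \textbf{106} (1984), 801--846.

\bibitem{Lee} P.~M.~Lee, \emph{On the axioms of information theory}, Ann. Math. Statist. \textbf{35} (1964), 415--418.

\bibitem{Li} C.~T.~Li, \emph{A characterization of entropy as a universal monoidal natural transformation}, arXiv:2308.05742.

\bibitem{Pietsch} A.~Pietsch, \emph{Traces and shift invariant functionals}, Math. Nachr. \textbf{145} (1990), 7--43.

\bibitem{Quillen} D.~Quillen, \emph{Higher algebraic $K$-theory: I}, Lecture Notes in Math. \textbf{341}, Springer, 1973, 85--147.

\bibitem{CS} P.~Scholze, \emph{Lectures on Analytic Geometry} (joint work with D.~Clausen), lecture notes, University of Bonn, 2019--2020.

\bibitem{Segal} G.~Segal, \emph{Categories and cohomology theories}, Topology \textbf{13} (1974), 293--312.

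\bibitem{Vigneaux} J.~P.~Vigneaux, \emph{Generalized information structures and their cohomology}, arXiv:1709.07807.

\end{thebibliography}

\end{document}
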